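# A TIGHT $\log^{2/3}k$ LOSS BETWEEN MULTICUT GAPS AND CONCURRENT FLOW GAPS IN UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an undirected network has $k$ commodities and that, for every subset of them, the minimum multicut is at most $\beta$ times the maximum flow. For each fixed $\beta>1$ we construct such networks in which the sparsest cut ratio exceeds the concurrent throughput by a factor $\Omega(\log^{2/3}k)$, and we prove that no larger order is possible. More generally, for fixed $\epsilon>0$ and $1+\epsilon\le\beta\le\log k$, the worst case is

$$\frac{\text{sparsest cut ratio}}{\text{throughput}}=\Theta\big(\beta^{1/3}\log^{2/3}k\big).$$

This determines how much an improvement of the max-flow min-multicut theorem of Garg, Vazirani, and Yannakakis on a given instance can yield for flows with specified demands.

**Key words.** multicommodity flow, minimum multicut, sparsest cut, integrality gap

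**AMS subject classifications.** 68Q25, 90B10

## 1. Introduction.

The max-flow min-cut theorem has two standard approximate extensions to $k$ commodities in an undirected graph. In the first, one maximizes the total flow and compares it with the minimum multicut. Garg, Vazirani, and Yannakakis [GVY] showed that the worst ratio between these is $\Theta(\log k)$. In the second, every commodity has a demand, and one maximizes the *throughput* $f$, the common fraction of all demands that can be routed at once. This is compared with the *sparsest cut ratio* $\alpha$, the least ratio of the capacity of a cut to the demand it separates.

Following Leighton and Rao [LR] and Klein et al. [KARR], the authors of [GVY] treated both problems by region growing. For the second they paid an extra factor $\log D$, where $D$ is the sum of the (integral) demands. Kahale [Ka] showed that the same factor suffices to reduce the second problem directly to the first, applied to a subset of the commodities. No extra factor is needed for uniform demands, and it was remarked in [GVY, §7] that no known example exploited nonuniformity. Linial, London, and Rabinovich [LLR] and Aumann and Rabani [AR] then proved $\alpha/f=O(\log k)$ by metric embeddings, so the two worst cases agree.

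Is the extra factor then only an artifact of the method? Agreement of the worst cases does not decide this, since it says nothing about an instance whose multicuts are well behaved. For a set $R$ of commodities, let $F(R)$ be the maximum total flow of the commodities in $R$, and let $M(R)$ be the capacity of a minimum multicut for them. Say that an instance has *multicut gap at most $\beta$* if

$$M(R)\le\beta F(R)\qquad\text{for every subset $R$ of its commodities.}$$

Kahale's reduction gives $\alpha/f=O(\beta\log D)$. For general demands we know of no earlier bound that improves on $O(\log k)$, even when $\beta$ is constant.

We show that a loss is unavoidable and determine it. For large $k$ and $1<\beta\le\log k$, we construct an instance with at most $k$ commodities, equal demands, multicut gap at most $\beta$, and

$$\frac{\alpha}{f}=\Omega\Big(\big(1-\tfrac1\beta\big)\,\beta^{1/3}\log^{2/3}k\Big)$$

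(Theorem 6.4). Thus max flow and min multicut may agree to within one percent on every subset of the commodities while $\alpha/f$ grows like $\log^{2/3}k$. Conversely, every instance with multicut gap at most $\beta$ satisfies

$$\frac{\alpha}{O(\beta^{1/3}\log^{2/3}k)}\le f\le\alpha$$

(Theorem 6.1). Substituting the bound $\beta=O(\log k)$ of [GVY] recovers the theorem of [LLR] and [AR]. For product demands $\alpha/f\le 8\beta$ (§7), so the examples depend on nonuniformity.

Both results come from comparing the two flow problems with each other. Let $dem(R)$ be the total demand of $R$, and let

$$\phi=\min_{R\ne\emptyset}\frac{F(R)}{dem(R)}.$$

Then $f\le\phi\le\alpha$. We prove that

$$\frac{\alpha}{\phi}\cdot\Big(\frac{\phi}{f}\Big)^{3/2}=O(\log k),$$

and that this tradeoff is tight throughout (Corollary 6.5). In particular, if every subset of the commodities has max flow at least its total demand, then a fraction $\Omega(\log^{-2/3}k)$ of all demands can be routed simultaneously, and this order cannot be improved.

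The closest earlier constructions concern metrics that are simple at each scale but embed poorly in $L_1$. Lee and Sidiropoulos [LS] glued planar sheets at many scales to obtain $n$-point doubling metrics with $L_1$ distortion $\Omega(\sqrt{\log n/\log\log n})$. Naor and Young [NY] obtained $\Omega(\sqrt{\log n})$ from the Heisenberg group, which is the most that a metric with bounded doubling constant can give (see [KLMN]). Jaffe, Lee, and Moharrami [JLM] placed an expander at every scale to show that the embedding bounds of [KLMN] are tight in $L_p$ for $p>1$.

Our network combines sheets as in [LS] with expanders as in [JLM], using identifications in the manner of Laakso [La]. The additional difficulty is that a bound on the multicut gap must hold against all fractional multicuts, which are arbitrary metrics. An analysis of cuts alone does not give this. We obtain it from a parity argument on slightly bent curves.

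## 2. LP formulations for the two flow problems.

An instance consists of a connected undirected graph $G=(V,E)$, possibly with parallel edges, capacities $c_e>0$, and $k\ge2$ commodities. Commodity $i$ has ends $s_i\ne t_i$ and demand $dem(i)>0$. As in [GVY], $C_{\nabla(S)}$ and $D_{\nabla(S)}$ denote the capacity of, and the demand across, the cut $\nabla(S)$. Logarithms are to base 2.

For nonnegative edge lengths $d$, let $dist_d$ be the shortest path distance and let $vol(d)=\sum_e c_ed_e$. By LP duality (see [GVY, §§2 and 6]),

$$F(R)=\min\{vol(d): dist_d(s_i,t_i)\ge1\text{ for all }i\in R\},\tag{1}$$

and $f$ is the largest number such that

$$\sum_i dem(i)\,dist_d(s_i,t_i)\le\frac{vol(d)}{f}\qquad\text{for all }d.\tag{2}$$

The quantity $\phi$ has a similar description.

LEMMA 2.1. *$\phi$ is the largest number such that*

$$dem\{i:dist_d(s_i,t_i)\ge\lambda\}\le\frac{vol(d)}{\phi\lambda}\qquad\text{for all $d$ and all }\lambda>0.\tag{3}$$

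*Proof.* Let $R$ be the set on the left. The lengths $d/\lambda$ are feasible in (1), so $\phi\, dem(R)\le F(R)\le vol(d)/\lambda$. Conversely, suppose (3) holds with $\phi'$ in place of $\phi$. For any $R$, take $\lambda=1$ and $d$ optimal in (1). This gives $\phi'\,dem(R)\le F(R)$. □

LEMMA 2.2. *$f\le\phi\le\alpha$. If the multicut gap is at most $\beta$, then $\alpha\le\beta\phi$.*

*Proof.* Restricting a concurrent flow to $R$ shows $f\le\phi$. Taking $R$ to be the set of commodities separated by a sparsest cut shows $\phi\le\alpha$.

Let $S_1,S_2,\ldots$ be the components left by a minimum multicut for $R$. Then

$$2M(R)\ge\sum_l C_{\nabla(S_l)}\ge\alpha\sum_l D_{\nabla(S_l)}\ge2\alpha\, dem(R).$$

Hence $\beta F(R)\ge\alpha\,dem(R)$ for all $R$. □

We also use the standard fact that every map $\Psi$ from $V$ to a Euclidean space satisfies

$$\alpha\sum_i dem(i)\,\|\Psi(s_i)-\Psi(t_i)\|\le\sum_{e=uv}c_e\,\|\Psi(u)-\Psi(v)\|.\tag{4}$$

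For real-valued $\Psi$, this follows by integrating $\alpha D_{\nabla(S)}\le C_{\nabla(S)}$ over the sets $S=\{\Psi\le t\}$. The general case follows by projecting on a random direction.

## 3. Overview of the construction.

This section is informal and is not used in the proofs.

Inequality (2) adds up the contributions of all distance scales, whereas (3) sees one threshold at a time. We therefore want $J$ groups of commodities, at $J$ different scales, that compete for the same edges.

The network consists of many copies of a two-dimensional grid, called sheets. A sheet is indexed by $J$ vertices of an expander with about $2^g$ vertices. Moving the $j$th index along the expander costs about $16^j$ grid steps per move. A commodity of level $j$ joins two copies of the same grid point whose $j$th indices are far apart. We normalize the demands so that each level alone causes congestion of order $g$. Together the levels cause congestion of order $gJ$.

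To bound $\phi$ from below, we must show that a length function of small volume cannot make much demand far apart. If the ends of many commodities are far apart, then one of two things happens often. Either a point is blocked on both sides along a horizontal line, or two copies of a point on neighboring sheets are far apart. A telescoping sum bounds the contribution of the first event by $O(g)$, over all levels together.

In the second event, every direction out of the point is blocked on one of the two sheets. This need not block a straight line on both sides, since each sheet may block half of the directions. However, we can arrange $N$ directions in an odd cycle so that consecutive ones are within $\pi/N$ of being opposite. Some consecutive pair is then blocked on the same sheet. A curve that bends by this angle at all $J$ scales is lengthened only by a constant factor when $N$ is of order $\sqrt J$. The telescoping sum applies to such curves, and the second event contributes $O(\sqrt J)$.

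For a cut only the second event matters. When $g\ge\sqrt J$, we obtain $\alpha/\phi=\Omega(g/\sqrt J)$ and $\phi/f=\Omega(J)$, with $\log k=O(gJ)$. Finally, a pendant edge at each source supplies cheap multicuts.

## 4. Two lemmas on walks.

In this section $d$ is a nonnegative length function on the edges of the toroidal grid $\mathbb Z_m^2$, $m\ge3$, and $\mu(d)=m^{-2}\sum_e d_e$. The length of a walk counts edges with multiplicity.

Both lemmas use the following inequality, valid for $Y,Y'\ge0$:

$$\min(Y+Y',\lambda)\le\min(Y,\lambda)+\min(Y',\lambda)-\lambda\cdot\mathbf 1[Y\ge\lambda\text{ and }Y'\ge\lambda].\tag{5}$$

Summing such defects over scales is the idea of coarse differentiation; compare [LeR] and [CK].

### 4.1. Straight walks.

LEMMA 4.1. *Fix an integer $w\ge1$ and $\lambda>0$. Let $a_t$ be the fraction of points from which the horizontal walks of $2^tw$ steps to the left and to the right both have length at least $\lambda$. Then*

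$$\sum_{t\ge0}2^{-t}a_t\le 2w\mu(d)/\lambda.$$

*Proof.* Let $E_t$ be the expectation of $\min(Y,\lambda)$, where $Y$ is the length of a uniformly placed horizontal walk of $2^tw$ steps. Splitting a walk at its midpoint and applying (5) gives $E_{t+1}\le2E_t-\lambda a_t$. Dividing by $2^{t+1}$ and summing,

$$\lambda\sum_{t\ge0}2^{-t-1}a_t\le E_0\le w\mu(d).\qquad\square$$

### 4.2. Bent walks.

Let $r_j=16^j$. Say that a walk *travels distance $r$* if its lift to $\mathbb Z^2$ ends at $\ell_\infty$ distance at least $r$ from its start.

LEMMA 4.2. *Fix an integer $J\ge1$ and $\lambda>0$. One can assign to each length function $d$ nonnegative numbers $b_1(d),\ldots,b_J(d)$ with the following properties.*

(i) $\sum_{j=1}^J b_j(d)/r_j\le192\sqrt J\,\mu(d)/\lambda$.

(ii) *Let $d,d'$ be any two length functions and let $1\le j\le J$. Call a point $p$ enclosed if every walk from $p$ that travels distance $5r_j$ has length at least $2\lambda$ under $d+d'$. Then the fraction of enclosed points is at most $b_j(d)+b_j(d')$.*

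*Proof.* Let $N$ be the least odd integer with $N\ge4\sqrt J$, so that $N\le6\sqrt J$. Identify the plane with $\mathbb C$, and put

$$\theta=\frac{\pi}{2N},\qquad \omega=-e^{-2\mathrm i\theta},\qquad \ell_t=16(2\cos\theta)^t.$$

Since $N$ is odd, $\omega^N=1$. Also $\cos^{4J}\theta\ge1-2J\theta^2\ge\frac12$, and so

$$\ell_{4j}\ge8r_j\qquad(1\le j\le J).\tag{6}$$

For $z\in\mathbb C$ and $|u|=1$, we define a polygonal curve $\Gamma_t(z,u)$ from $z$ to $z+\ell_tu$. The curve $\Gamma_0(z,u)$ is a segment. To define $\Gamma_{t+1}(z,u)$, put

$$z'=z+\ell_tue^{\mathrm i\theta},\qquad u'=-ue^{\mathrm i\theta}.$$

Then $z'+\ell_tu'=z$ and $z'+\ell_t\omega u'=z+\ell_{t+1}u$. Let $\Gamma_{t+1}(z,u)$ be the reverse of $\Gamma_t(z',u')$ followed by $\Gamma_t(z',\omega u')$. This is the familiar dragon curve with a flatter angle.

Choose $z$ uniformly modulo $m\mathbb Z^2$, and independently choose $u$ uniformly on the unit circle. Associate each grid point $p$ with the cell $p+[0,1)^2$. With probability 1, our curves avoid the corners of the cells and have no vertex on a cell boundary. The cells visited by $\Gamma_t(z,u)$ then form a walk in the grid. Let $Y_t(z,u)$ be its length under $d$.

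A uniformly translated segment of length 16 crosses the boundary between two given adjacent cells of the torus at most $16/m^2$ times in expectation. Hence $\mathbb E\,Y_0\le16\mu(d)$. Define

$$\gamma_t(d)=\Pr\,[\,Y_t(z,u)\ge\lambda\text{ and }Y_t(z,\omega u)\ge\lambda\,],\qquad b_j(d)=N\gamma_{4j}(d).$$

The pair $(z',u')$ is uniformly distributed, and $Y_{t+1}(z,u)=Y_t(z',u')+Y_t(z',\omega u')$. By (5), the numbers $E_t=\mathbb E\min(Y_t,\lambda)$ satisfy $E_{t+1}\le2E_t-\lambda\gamma_t(d)$. As in Lemma 4.1,

$$\sum_{t\ge0}2^{-t}\gamma_t(d)\le32\mu(d)/\lambda.$$

Keeping the terms $t=4j$ and multiplying by $N$ proves (i).

For (ii), suppose $z$ lies in the cell of an enclosed point. By (6), each of the $N$ curves $\Gamma_{4j}(z,\omega^hu)$, $h\in\mathbb Z_N$, induces a walk that travels distance $8r_j/\sqrt2-1\ge5r_j$. Each therefore has length at least $\lambda$ under $d$ or under $d'$. Color $h$ by a length function for which this holds. An odd cycle is not 2-colorable, so some $h$ and $h+1$ receive the same color.

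For fixed $h$, the probability that curves $h$ and $h+1$ both have $d$-length at least $\lambda$ is $\gamma_{4j}(d)$, and similarly for $d'$. A union bound over $h$ and the two colors proves (ii). □

## 5. A network separating the three quantities.

THEOREM 5.1. *For all integers $g,J\ge1$ there is an instance with $2^{O(gJ)}$ commodities, all of equal demand, in which*

$$f=O\Big(\frac1{gJ}\Big),\qquad \Omega\Big(\frac1{g+\sqrt J}\Big)\le\phi\le O\Big(\frac1g\Big),\qquad\alpha=\Omega\Big(\frac1{\sqrt J}\Big).$$

*The implied constants are absolute.*

### 5.1. Building the network.

We use cubic expanders [Bol] in the following form. There is a constant $\eta\in(0,1]$ such that for every even $q\ge4$, some simple 3-regular graph $X$ on $q$ vertices satisfies

$$\Pr\,[y\in A,\ y'\notin A]\ge\eta\,a(1-a)\qquad\text{for all }A\subseteq X,\ a=|A|/q.\tag{7}$$

Here $y$ is a uniform vertex and $y'$ is a uniform neighbor of $y$.

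Take $q=2^{g+3}$. Fewer than $3\cdot2^g<q/2$ vertices lie within distance $g$ of any given vertex. By Vizing's theorem, the edges of $X$ split into four matchings $X_1,\ldots,X_4$.

For $1\le j\le J$ let $r_j=16^j$ and $w_j=16gr_j$, and let $m=w_J$. In the torus $\mathbb Z_m^2$, the *centers* of level $j$ are the points with both coordinates congruent to $8r_j$ modulo $16r_j$. Let $h_j(p)$ be the $\ell_\infty$ distance from $p$ to the nearest such center. The *walls* of level $j$ are the columns whose first coordinate is divisible by $w_j$.

For each $x\in X^J$ take a copy of the torus, called *sheet $x$*, with vertices $(p,x)$ and unit capacities. Write $x^{j,y}$ for $x$ with its $j$th coordinate replaced by $y$. Identify $(p,x)$ with $(p,x^{j,y})$ in each of the following cases:

- (a) $h_j(p)=lr_j$ and $x_jy\in X_l$, for some $l\in\{1,2,3,4\}$;
- (b) $p$ lies on a wall of level $j$, with $y$ arbitrary.

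The vertices of $G$ are the resulting equivalence classes, and all edges of all sheets are kept. The graph is connected, because of (b), and has $2n$ edges, where $n=m^2q^J$.

Let $P_j$ be the set of points $p$ with $h_j(p)<r_j$ that are at distance at least $gr_j$ from every wall of level $j$. We claim that

$$|P_j|\ge m^2/128.\tag{8}$$

Between consecutive walls there are $g$ columns of centers, at offsets $(16t+8)r_j$ for $0\le t<g$. The square $\{h_j<r_j\}$ around a center lies in $P_j$ unless $16t+7<g$ or $16(g-1-t)+7<g$. Each of these conditions excludes $\lfloor(g+8)/16\rfloor\le g/8$ values of $t$. Each square has $(2r_j-1)^2\ge3r_j^2$ points, and there is one center for every $256r_j^2$ points. This proves (8).

For each $j$, each $p\in P_j$, each $x\in X^J$, and each $y$ at distance more than $g$ from $x_j$ in $X$, create a commodity of *level $j$* with ends $(p,x)$ and $(p,x^{j,y})$ and demand $1/(qr_j)$. Then split it into $16^{J-j}$ identical commodities, so that all demands become equal. There are at most $Jnq16^J=2^{O(gJ)}$ commodities. By (8), the total demand of level $j$ is at least $n/(256r_j)$.

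### 5.2. Bounding the throughput.

LEMMA 5.2. *Every path between the ends of a level $j$ commodity has at least $gr_j$ edges. Consequently $f\le512/(gJ)$ and $\phi\le512/g$.*

*Proof.* A path in $G$ can be written as a sequence of steps along grid edges and jumps of type (a) or (b). Only jumps of level $j$ change the $j$th coordinate of the sheet. If one of these has type (b), the path needs $gr_j$ steps to reach the wall.

Otherwise, divide the sequence of level $j$ jumps into maximal runs with the same value of $l$. As $X_l$ is a matching, a run moves the coordinate by distance at most 1 in $X$. There are therefore at least $g+1$ runs. Between consecutive runs $h_j$ changes by at least $r_j$, while one step changes it by at most 1. This proves the first claim.

Now give every edge length 1, so that $vol(d)=2n$. Inequality (2) gives $Jgn/256\le2n/f$. Inequality (3) with $\lambda=gr_1$ gives $n/(256r_1)\le2n/(\phi gr_1)$. □

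### 5.3. Neighboring sheets and sparse cuts.

Let $d$ be any nonnegative length function on $G$, and let $d_x$ be its restriction to sheet $x$. The average of $\mu(d_x)$ over $x$ is $vol(d)/n$.

Choose $p\in\mathbb Z_m^2$ and $x\in X^J$ uniformly, and consider the event

$$p\in P_j\quad\text{and}\quad dist_d\big((p,x),(p,x^{j,y})\big)\ge\lambda.\tag{9}$$

Let $\kappa_j(\lambda)$ be its probability when $y$ is a uniform neighbor of $x_j$. Let $\pi_j(\lambda)$ be its probability when $y$ is a uniform vertex of $X$. By the choice of demands,

$$dem\{i:dist_d(s_i,t_i)\ge\lambda\}\le\sum_j n\pi_j(\lambda)/r_j.\tag{10}$$

LEMMA 5.3. $\sum_j n\kappa_j(\lambda)/r_j\le768\sqrt J\,vol(d)/\lambda$.

*Proof.* Suppose (9) holds with $x_jy\in X_l$, and put $x'=x^{j,y}$. Consider any walk in the torus that starts at $p$ and travels distance $5r_j$. Its lift starts at distance less than $r_j$ from a center of level $j$ and ends at distance more than $4r_j$ from that center. It therefore visits a point $p'$ with $h_j(p')=lr_j$, where sheets $x$ and $x'$ are identified.

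Following the walk to $p'$ on sheet $x$ and back on sheet $x'$ joins $(p,x)$ to $(p,x')$. Hence the walk has length at least $\lambda$ under $d_x+d_{x'}$.

Apply Lemma 4.2 with $\lambda/2$ in place of $\lambda$. Since $X$ is regular, both $x$ and $x'$ are uniform, so part (ii) gives $\kappa_j(\lambda)\le2\,\mathbb E_x\,b_j(d_x)$. Now sum over $j$ using part (i). □

A *fiber* of level $j$ is obtained by fixing $p\in P_j$ and all coordinates of $x$ but the $j$th. Its vertices are $v_y=(p,x^{j,y})$, $y\in X$.

COROLLARY 5.4. $\alpha\ge\eta/(768\sqrt J)$.

*Proof.* Given $S\subseteq V$, let $d$ be the indicator of $\nabla(S)$, so that $vol(d)=C_{\nabla(S)}$. In each fiber apply (7) to $A=\{y:v_y\in S\}$. The probability that $S$ separates two independent uniform vertices of the fiber is at most $1/\eta$ times the probability that it separates a uniform neighboring pair. Separated vertices have distance at least 1. Thus

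$$D_{\nabla(S)}\le\frac1\eta\sum_j\frac{n\kappa_j(1)}{r_j}\le\frac{768\sqrt J}{\eta}\,C_{\nabla(S)}.\qquad\square$$

### 5.4. Routing a subset of the commodities.

LEMMA 5.5. $\phi\ge\eta/(1024g+3072\sqrt J)$.

*Proof.* Fix $d$ and $\lambda>0$. Call $(p,x)$ *blocked at level $j$* if, on sheet $x$, both horizontal walks of $w_j$ steps from $p$ have length at least $\lambda/8$. Let $z_j$ be the fraction of pairs $(p,x)$ that are blocked at level $j$. Since $w_j=2^{4j}\cdot16g$, averaging Lemma 4.1 over the sheets gives

$$\sum_j nz_j/r_j\le256g\,vol(d)/\lambda.\tag{11}$$

Consider one fiber of level $j$. Walking left from $v_y$ on its own sheet, we reach the next level $j$ wall within $w_j$ steps, at a vertex $v^-$. By (b), this vertex does not depend on $y$. Define $v^+$ similarly on the right. Partition $X$ into

$$A=\{y:dist_d(v_y,v^-)<\lambda/8\},\qquad A'=\{y\notin A:dist_d(v_y,v^+)<\lambda/8\},$$

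and the remainder $Z$. Put $a=|A|/q$ and $\zeta=|Z|/q$. Every $y\in Z$ gives a blocked pair.

Let $\pi$ be the probability that two independent uniform vertices of the fiber have distance at least $\lambda$. Let $\kappa$ be the probability that a uniform neighboring pair has distance at least $\lambda/2$. We claim that

$$\pi\le(4\zeta+2\kappa)/\eta.\tag{12}$$

Distances within $A$, and within $A'$, are less than $\lambda/4$. If no pair in $A\times A'$ has distance at least $\lambda$, then $\pi\le2\zeta$ and (12) holds.

If some such pair does, the triangle inequality shows that every pair in $A\times A'$ has distance at least $\lambda/2$. Each edge of $X$ leaving $A$ ends in $Z$ or in $A'$, so (7) gives $\eta a(1-a)\le\zeta+\kappa$. Since $\pi\le2\zeta+2a(1-a)$, we again obtain (12).

Averaging over the fibers yields $\pi_j(\lambda)\le(4z_j+2\kappa_j(\lambda/2))/\eta$. By (10), (11), and Lemma 5.3,

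$$dem\{i:dist_d(s_i,t_i)\ge\lambda\}\le\frac{1024g+3072\sqrt J}{\eta}\cdot\frac{vol(d)}{\lambda}.$$

The result follows from Lemma 2.1. □

Lemma 5.2, Corollary 5.4, and Lemma 5.5 together prove Theorem 5.1.

## 6. Approximate max-flow min-cut theorem for a given multicut gap.

THEOREM 6.1. *Every instance satisfies*

$$\frac\alpha f=O\Big(\Big(\frac\alpha\phi\Big)^{1/3}\log^{2/3}k\Big),$$

*or equivalently $(\alpha/\phi)(\phi/f)^{3/2}=O(\log k)$. In particular, if the multicut gap is at most $\beta$, then $\alpha/f=O(\beta^{1/3}\log^{2/3}k)$.*

### 6.1. Proof of Theorem 6.1.

Fix lengths $d$ and an integer $g\ge1$, and write $\delta_i=dist_d(s_i,t_i)$. Call the sources and sinks *terminals*. There are at most $2^L$ of them, where $L=\lceil\log 2k\rceil$. Let $T(v,r)$ be the number of terminals at distance at most $r$ from $v$.

A commodity with $\delta_i>0$ is *slow* if

$$T(v,\delta_i/2)\le2^g\,T(v,\delta_i/4)\qquad\text{for both }v=s_i\text{ and }v=t_i,$$

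and *fast* otherwise.

We charge the slow commodities to cuts. The estimate needed is a form of the growth-sensitive bounds in [KLMN]; we derive it directly from Bourgain's embedding [Bou]. We charge the fast commodities to fractional multicuts. There we use the fact, familiar from [FRT], that growth ratios telescope over scales.

LEMMA 6.2. $\sum_{i\text{ slow}}dem(i)\,\delta_i\le28\sqrt{gL}\;vol(d)/\alpha$.

*Proof.* For $0\le l\le L$, let $A_l$ contain each terminal independently with probability $2^{-l-1}$. Let $\psi_l(v)=dist_d(v,A_l)$, taken to be 0 if $A_l$ is empty. The probability space is finite, so there is a map $\Psi$ into a Euclidean space with

$$\|\Psi(u)-\Psi(v)\|^2=\sum_{l=0}^L\mathbb E\,(\psi_l(u)-\psi_l(v))^2\le(L+1)\,dist_d(u,v)^2.$$

Consider a slow commodity with ends $s,t$ at distance $\delta$. Put $\nu(r)=\min(T(s,r),T(t,r))$, so that $\nu(\delta/2)\le2^g\nu(\delta/4)$. Let $\tau_l$ be the least $r\in[0,\delta/2]$ with $\nu(r)\ge2^l$, or $\delta/2$ if there is none. Choose the integer $h$ with $2^h\le\nu(\delta/4)<2^{h+1}$. Then $\tau_h\le\delta/4$ and $\tau_{h+g+1}=\delta/2$.

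Suppose $\tau_l<\tau_{l+1}$. Then $\nu(\tau_l)\ge2^l$, and so $l\le L$. The open ball of radius $\tau_{l+1}$ around one end, say $s$, has fewer than $2^{l+1}$ terminals. The closed ball of radius $\tau_l$ around $t$ has at least $2^l$ terminals and is disjoint from the first ball.

With probability at least $\frac14(1-e^{-1/2})\ge\frac1{12}$, the set $A_l$ misses the first ball and meets the second. In that case $\psi_l(s)-\psi_l(t)\ge\tau_{l+1}-\tau_l$. By the Cauchy–Schwarz inequality,

$$\|\Psi(s)-\Psi(t)\|^2\ge\frac1{12}\sum_{l=h}^{h+g}(\tau_{l+1}-\tau_l)^2\ge\frac{\delta^2}{192(g+1)}.$$

The lemma follows from (4), since $\sqrt{192(g+1)(L+1)}\le28\sqrt{gL}$. □

LEMMA 6.3. $\sum_{i\text{ fast}}dem(i)\,\delta_i\le128\,(L/g)\,vol(d)/\phi$.

*Proof.* For each integer $h$, let $R_h$ be the set of fast commodities with $2^h\le\delta_i<2^{h+1}$, and let

$$W_h=\{v\in V:\ T(v,2^{h+1})>2^g\,T(v,2^{h-3})>0\}.$$

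Since $T(v,\cdot)$ is nondecreasing and at most $2^L$, a vertex lies in $W_h$ for at most $L/g$ values of $h$ in each residue class modulo 4. Let $d^h$ agree with $d$ on the edges having an end in $W_h$, and be zero elsewhere. Then

$$\sum_h vol(d^h)\le8(L/g)\,vol(d).$$

Let $i\in R_h$, and let $v_0$ be an end of $i$ at which the condition for slowness fails. If $dist_d(v,v_0)\le2^{h-3}$, then

$$1\le T(v,2^{h-3})\le T(v_0,\delta_i/4)\qquad\text{and}\qquad T(v,2^{h+1})\ge T(v_0,\delta_i/2),$$

so $v\in W_h$. Any path from $v_0$ to the other end of $i$ must leave the ball of radius $2^{h-3}$ around $v_0$. Up to and including its first edge out of this ball, $d^h$ agrees with $d$. Hence $dist_{d^h}(s_i,t_i)\ge2^{h-3}$.

By (3), $2^{h+1}dem(R_h)\le16\,vol(d^h)/\phi$. Summing over $h$ proves the lemma. □

As $d$ was arbitrary, (2) and the two lemmas give

$$\frac\alpha f\le28\sqrt{gL}+128\,\frac Lg\cdot\frac\alpha\phi.$$

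Take $g=\lceil(\alpha/\phi)^{2/3}L^{1/3}\rceil$. Since $\alpha\ge\phi$, rounding up at most doubles this value, and the right side is at most $168(\alpha/\phi)^{1/3}L^{2/3}$. The last assertion of the theorem follows from Lemma 2.2. □

### 6.2. Tight examples.

THEOREM 6.4. *There are constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $1<\beta\le\log k$, some instance with at most $k$ commodities, all of equal demand, has multicut gap at most $\beta$ and*

$$\frac\alpha f\ge c\Big(1-\frac1\beta\Big)\beta^{1/3}\log^{2/3}k.$$

*Proof.* Choose a constant $C\ge1$ so that Theorem 5.1 uses at most $2^{CgJ}$ commodities, and let $k_0=2^{4C}$. We may assume $\beta\le(\log k)/(2C)$. Otherwise we lower $\beta$ to this value, which is at least 2, and the claimed bound changes by only a constant factor.

Take the instance of Theorem 5.1 with

$$J=\Big\lfloor\Big(\frac{\log k}{2C\beta}\Big)^{2/3}\Big\rfloor,\qquad g=\lceil\beta\sqrt J\,\rceil,$$

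and let $f,\phi,\alpha$ be its parameters. It has at most $k$ commodities, because $CgJ\le2C\beta J^{3/2}\le\log k$.

Put $\sigma=(\beta-1)\phi$. For each commodity $i$, add a new vertex $s_i'$, join it to $s_i$ by an edge of capacity $\sigma\,dem(i)$, and make it the source of $i$. Primes will denote quantities of this new instance.

We first bound its multicut gap. Cutting the new edges shows that $M'(R)\le\sigma\,dem(R)$. To bound $F'(R)$, take any lengths feasible in (1) for the new instance, and let $d$ be their restriction to the old edges. Put $\lambda=1-1/\beta$, and let $R_1$ consist of those $i\in R$ with $dist_d(s_i,t_i)\ge\lambda$. By (3),

$$vol(d)\ge\phi\lambda\,dem(R_1)=\frac\sigma\beta\,dem(R_1).$$

For $i\in R\setminus R_1$, the new edge has length at least $1-\lambda=1/\beta$, and so contributes at least $(\sigma/\beta)\,dem(i)$ to the volume. Therefore

$$F'(R)\ge\frac\sigma\beta\,dem(R)\ge\frac{M'(R)}\beta.$$

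Next, a cut that separates $s_i'$ from $t_i$ either contains the new edge of $i$ or separates $s_i$ from $t_i$. Hence $\alpha'\ge\min(\alpha,\sigma)$. Clearly $f'\le f$. Since $g\ge\beta\sqrt J$, Theorem 5.1 gives

$$\frac{\alpha'}{f'}=\Omega\big(\min(g\sqrt J,\ (\beta-1)J)\big)=\Omega\big((\beta-1)J\big).$$

Substituting the value of $J$ completes the proof. □

The same networks give the whole tradeoff between the two ratios.

COROLLARY 6.5. *For $a,b\ge1$, the least number $k\ge2$ of commodities in an instance with $\alpha/\phi\ge a$ and $\phi/f\ge b$ satisfies $\log k=\Theta(ab^{3/2})$.*

*Proof.* The lower bound is Theorem 6.1. When $g\ge\sqrt J$, Theorem 5.1 gives $\alpha/\phi=\Omega(g/\sqrt J)$ and $\phi/f=\Omega(J)$. Take $J=\lceil C'b\rceil$ and $g=\lceil C'a\sqrt J\rceil$ for a large constant $C'$. Then $gJ=O(ab^{3/2})$. □

## 7. Product multicommodity flow.

In a product instance the vertices have nonnegative weights $w(v)$, and each unordered pair of distinct vertices $u,v$ has demand $w(u)w(v)$. For comparison, we record that the two-case argument of [LR] and [GVY, §7] rules out the loss of Theorem 6.4 for these instances.

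PROPOSITION 7.1. *For product demands, $f\ge\phi/8$. Hence $\alpha/f\le8\beta$ if the multicut gap is at most $\beta$.*

*Proof.* Scale the weights to sum to 1. Given $d$, let $\Delta=\sum_{u,v}w(u)w(v)\,dist_d(u,v)$, summed over ordered pairs. The left side of (2) is $\Delta/2$, so it suffices to show $\Delta\le16\,vol(d)/\phi$. We may assume $\Delta>0$.

If every ball of radius $\Delta/4$ has weight less than $\frac12$, then the pairs at distance at least $\Delta/4$ have total demand at least $\frac14$. Inequality (3) gives the required bound.

Otherwise let $U$ be such a ball with weight at least $\frac12$, and put $\Psi(v)=dist_d(v,U)$. From $dist_d(u,v)\le\Psi(u)+\Psi(v)+\Delta/2$ we get $\sum_vw(v)\Psi(v)\ge\Delta/4$. Keeping in (4) only the pairs with exactly one end in $U$, we obtain $\alpha\Delta/8\le vol(d)$. This suffices, since $\phi\le\alpha$. □

Two questions remain open. First, the lower bound of Theorem 6.4 vanishes as $\beta$ tends to 1, and we do not know whether $\alpha/f$ is bounded when $M(R)=F(R)$ holds exactly for every $R$. Second, our hypothesis concerns subsets of the given commodities. We do not know whether the exponent $\frac23$ drops when a constant multicut gap is assumed for every set of vertex pairs in the network.
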